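# The Cost of Containing an Outbreak on Activity-Driven Networks when Symptoms are Rare

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the containment of the A-SIYS epidemic, an SIS epidemic with asymptomatic carriers on activity-driven networks, by policies that observe all symptoms and all past contacts. The cost of a policy is the expected number of node-steps spent infected or in quarantine, plus the expected number of tests. If symptom onset and symptomatic recovery have positive probability and nodes select boundedly many contacts, we show that a decentralized protocol eradicates the epidemic at a cost per initial case that does not grow with the population size $n$.

Our main result determines the logarithm of the least cost over all adaptive quarantine policies. It concerns one unknown initial case and finitely many node classes, in the limit $n\to\infty$ followed by $\nu\to0$. Here $\nu$ is the rate of symptom onset, and the growth rate $r$ of the asymptomatic infection satisfies $r\gg\nu\log(1/\nu)$. For a fixed supercritical infection rate, the cost is $\nu^{-\kappa+o(1)}$ with an explicit $\kappa>1$. The most expensive diseases in this range are barely supercritical: for $r$ of order $\sqrt\nu$, the cost is $\exp((c+o(1))/\sqrt\nu)$ with an explicit $c$. A decentralized protocol attains these exponents, and when $r\to0$ even error-free tests do not improve them.

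## I. Introduction

Epidemics of susceptible-infected-susceptible (SIS) type are a basic model of recurrent infection on networks [1]. When contacts change as fast as the disease spreads, the activity-driven paradigm [2] gives a tractable description of the network. Within it, Ogura, Preciado and Masuda [3] design protection schemes by minimizing a spectral bound on the decay ratio of the infection.

However, these schemes rely on infected nodes changing their behavior, which asymptomatic carriers do not do. Hota and Gupta [4] capture this in the A-SIYS epidemic. Their spectral bound includes the growth factor of the asymptomatic infection even when symptomatic nodes are fully isolated. They pose the design of scalable centralized and decentralized protection schemes for this model as an open problem.

Once that growth factor exceeds one, the natural remedy is contact tracing. Its feasibility has been studied extensively for prescribed tracing rules [5]–[10]. Closest to our setting, Barlow [7] obtains an exact extinction criterion for a traced branching process. Bulchandani et al. [8] and Baumgarten and Bornholdt [9] show that sufficiently deep and widespread tracing stops a disease with any fraction of asymptomatic cases below one, and they compute thresholds for a given depth. It is noted in [8] that deep tracing can produce an excessive number of alerts. These works ask whether a given rule succeeds. They do not ask how many people, most of them healthy, *every* successful rule must quarantine or test.

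Limited resources are treated by Meister and Kleinberg [11], whose tracer queries one node per step from a given index case, and by Baker et al. [12], who rank nodes by posterior risk. Lower bounds for all policies are known for curing on static graphs, under full [13] and partial [14] information. To our knowledge, the least cost of containment from symptoms and contact records has not been determined.

In this paper, we address this question for the A-SIYS epidemic with complete contact records. We first give a decentralized protocol whose cost per initial case is bounded uniformly in $n$, provided that onset and symptomatic recovery are possible and the number of selected contacts is bounded (Section II).

As our main contribution, we find the sharp exponent of the least cost of quarantine (Section III). We consider one initial case and finitely many classes, and let $n\to\infty$ and then $\nu\to0$ with $r\gg\nu\log(1/\nu)$. The logarithm of the cost is asymptotic to a product $H_+L^*$. Here $L^*$ is the length of time for which a branch of the outbreak can keep evading detection, and $H_+$ is the rate at which the list of plausible carriers grows meanwhile. The lower bound holds for every centralized policy, and a local protocol attains the exponent. A second lower bound allows tests, and it matches the upper bound when $r\to0$. We then evaluate the formulas in an example (Section IV) and discuss what remains open (Section V).

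## II. The A-SIYS Epidemic with Quarantine and Testing

Each of the nodes $v_1,\dots,v_n$ is susceptible, asymptomatic or symptomatic. Let $X(t)$ and $Y(t)$ be the asymptomatic and symptomatic sets at time $t$, and let $I(t)=X(t)\cup Y(t)$. We write $\beta,\delta$ for the parameters $\beta_x,\delta_x$ of [4].

**Definition 1** (A-SIYS epidemic [4]). At each time $t=0,1,\dots$, the following steps occur, with independent randomness.

1. Node $v_i$ is activated with probability $a_i\in(0,1]$, and then selects $m_i\ge1$ other nodes uniformly at random. The selected pairs form the *potential graph* $G_t$.
2. The activation of a symptomatic node $v_i$ is retained with probability $\chi_i$, and a selection of a symptomatic node $v_j$ is accepted with probability $\pi_j$. The remaining edges are the *contacts* at time $t$.
3. A susceptible node is infected by each asymptomatic contact with probability $\beta$ and by each symptomatic contact with probability $\beta_y$. It is then asymptomatic at time $t+1$.
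4. An asymptomatic node recovers with probability $\delta$, becomes symptomatic (an *onset*) with probability $\bar\nu:=(1-\delta)\nu$, and stays asymptomatic with probability $s:=(1-\delta)(1-\nu)$. A symptomatic node recovers with probability $\delta_y$. Recovered nodes are susceptible. □

**Definition 2** (Policies). At time $t$, a possibly randomized policy knows the parameters, all earlier contacts and test results, and $Y(0),\dots,Y(t)$. It may test nodes one after another, and each test reveals at once and without error whether the node is infected. It then chooses a quarantine set $Q(t)$, and all contacts at time $t$ that involve $Q(t)$ are removed. Its cost is
$$\mathbb E\sum_{t\ge0}\big(|I(t)|+|Q(t)|+\text{number of tests at time }t\big).$$
A policy without tests is *local* if there is an $R$, independent of $n$, with the following property. Whether $v\in Q(t)$ depends only on $t$ and on the contacts and symptoms of the last $R$ steps that lie within distance $R$ of $v$ in the graph formed by those contacts. □

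We use the following standard estimate throughout.

**Lemma 1.** Suppose $m_i\le\bar m$ for all $i$, and fix $R$ and $T$. Let $\mathcal B(v)$ be the ball of radius $R$ around $v$ in the multigraph $G_0\cup\dots\cup G_{T-1}$. Then $\mathbb E|\mathcal B(v)|^2$ is bounded uniformly in $v$ and $n$, and $\mathcal B(v)$ is a tree with probability $1-O(1/n)$.

*Proof.* Any $j$ given selections are all made with probability at most $(\bar m/(n-1))^j$. A connected subgraph with $j$ edges that contains $v$ has at most $j$ further nodes, and at most $j-1$ if it has a cycle. A pair of nodes in the ball, or the presence of a cycle in it, is witnessed by such a subgraph with at most $2R+1$ edges. Summing over the boundedly many shapes proves both claims. ∎

### A. Decentralized Eradication

**Protocol 1.** Symptomatic nodes are always quarantined. Time is divided into rounds of $\ell_0$ steps. At the end of a round, consider the graph of that round's contacts. Every node within distance $2\ell_0$ of a node that had an onset in the round is quarantined for the next $d$ rounds.

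**Theorem 1.** Suppose $\bar\nu>0$, $\delta_y>0$ and $m_i\le\bar m$ for all $i$. There are $\ell_0$, $d$, $C_1$ and $\alpha<1$, depending only on $\bar\nu,\delta_y,\bar m$, such that for every $n$ and every initial state, the local Protocol 1 satisfies $\mathbb E|I(t)|\le C_1\alpha^t|I(0)|$ and has cost at most $C_1|I(0)|$.

*Proof.* The expected degree of a node in $G_t$ is at most $2\bar m$. Put $\mu=1+2\bar m$, and choose $\ell_0$ and then $d$ so that $\mu(1-\bar\nu)^{\ell_0-1}/\bar\nu\le1/4$ and $\mu^{\ell_0}2^{-d}\le1/4$.

At the start of round $i$, give weight $2^{-j}$ to an asymptomatic node with $j$ rounds of quarantine ahead of it. Let $V_i$ be the total weight. A node with $j\ge1$ is still asymptomatic after the round with probability $s^{\ell_0}\le1/4$, and its weight at most doubles.

A node with $j=0$ founds a family, and each newly infected node joins the family of one of its infectors. Let $Z_\tau$ be the number of asymptomatic members after $\tau$ steps, so that $\mathbb EZ_\tau\le\mu^\tau$. If a member has an onset, all members are quarantined at the end of the round. This case contributes expected weight at most $\mu^{\ell_0}2^{-d}\le1/4$.

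For the other case we use $z(1-\bar\nu)^z\le1/\bar\nu$, as in [7, Lemma 3.2]. The degrees in the last step are independent of the onsets in that step. Hence
$$\mathbb E[Z_{\ell_0};\text{no onset}]\le\frac{\mu}{\bar\nu}\,\mathbb P(Z_{\ell_0-1}>0,\ \text{no onset in the first }\ell_0-1\text{ steps})\le\frac{\mu}{\bar\nu}(1-\bar\nu)^{\ell_0-1}\le\frac14 .$$

Thus $\mathbb EV_{i+1}\le\mathbb EV_i/2$, and $\mathbb E|X(t)|\le\mu^{\ell_0}2^{d-\lfloor t/\ell_0\rfloor}|X(0)|$. The identity $\mathbb E|Y(t+1)|=(1-\delta_y)\mathbb E|Y(t)|+\bar\nu\,\mathbb E|X(t)|$ gives the first claim.

The nodes quarantined at the end of a round lie within distance $3\ell_0$ of the asymptomatic set at its start. That set is independent of the round's potential graphs, so Lemma 1 gives the bound on the cost. ∎

The constant $C_1$ obtained in this way is very large when $\nu$ is small. We next determine how much of this cost is unavoidable.

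## III. The Minimal Cost of Containment

From now on, the nodes belong to finitely many classes $\theta$, with fixed parameters $a_\theta,m_\theta,\chi_\theta,\pi_\theta$ and limiting proportions $w_\theta>0$. We also fix $\delta\in(0,1)$, $\beta_y$ and $\delta_y>0$. At time $0$, one uniformly random node $v_0$ is asymptomatic and all others are susceptible. The policy is not told $v_0$.

Let $J_n$ be the infimum of the cost over policies without tests, and let $J_n^{\rm test}$ be the infimum over all policies. Underlines and overlines denote their lower and upper limits as $n\to\infty$.

For a vector $f$ indexed by classes, write $\langle f\rangle=\sum_\theta w_\theta f_\theta$. Products of vectors are taken entrywise. Put
$$k_\theta=a_\theta m_\theta,\qquad \lambda=\langle k\rangle+\langle k^2\rangle^{1/2},\qquad \rho=s+\lambda\beta,\qquad r=\log\rho .$$
The matrix $\Gamma_{\theta\theta'}=w_{\theta'}(k_\theta+k_{\theta'})$ is self-adjoint for the inner product $\langle fg\rangle$. Its Perron root is $\lambda$, with eigenvector $h\propto k+\langle k^2\rangle^{1/2}$, which we normalize by $\langle h^2\rangle=1$. The number $\rho$ is the Perron root of $M:=sI+\beta\Gamma$. It is the large-$n$ limit of the spectral bound $\rho(\mathcal A_{xx})$ of [4].

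Define the constants
$$\gamma=\delta(2-\delta)\langle h^3\rangle+(\delta/\lambda)^2\langle h\rangle^2\langle hk(m-1-k)\rangle,\qquad \sigma^2=(1-\delta)\langle h\rangle\gamma,$$
which are positive by (6) below. The *critical window* is
$$L^*=\frac1\Delta\log\frac{\Delta+r}{\Delta-r},\qquad \Delta=\sqrt{r^2+2\sigma^2\nu}. \tag{1}$$
Finally, for $x\in[0,1]$ let
$$U(x)=x\log\frac\lambda x+(1-x)\log\frac1{1-x},\qquad W(x)=x\log\frac1\beta+(1-x)\log\frac1{1-\delta},$$
and set
$$H_+=\max\{U(x):U(x)\ge W(x)\},\qquad H_-=\min\{W(x):U(x)\ge W(x)\}. \tag{2}$$
Roughly, $e^{LU(x)}$ chains of contacts of duration $L$ change node in a fraction $x$ of their steps, and each carries the infection with probability $e^{-LW(x)}$.

The function $U-W$ is strictly concave. Its maximum is $\log(1-\delta+\lambda\beta)\ge r$, attained at $x^*=\lambda\beta/(1-\delta+\lambda\beta)$. Hence $H_\pm$ are continuous in $\beta\ge\delta/\lambda$, and
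$$H_+\ge\log(1-\delta+\lambda\beta)+W(x^*)>r. \tag{3}$$
At $\beta=\delta/\lambda$, both equal
$$H_0:=\delta\log\frac\lambda\delta+(1-\delta)\log\frac1{1-\delta}.$$

**Theorem 2.** In the setting above, let $\nu\to0$, and let $\beta=\beta(\nu)\in(0,1]$ vary in any way such that
$$\frac{r}{\nu\log(1/\nu)}\to\infty. \tag{4}$$

1. Both $\log\underline J$ and $\log\overline J$ equal $(H_++o(1))L^*$. The upper bound is attained by local policies.
2. When tests are allowed, $(H_--o(1))L^*\le\log\underline J^{\rm test}\le\log\overline J^{\rm test}\le(H_++o(1))L^*$.

The proof occupies Sections III-A to III-D. It suffices to treat sequences along which $\beta$ converges, so that either $r\to r_0>0$ or $r\to0$. By continuity, we may replace $H_\pm$ by their limits. We fix a small $\varepsilon>0$ and take $\nu$ small. Positive constants $c,C$ may depend on $\varepsilon$ and the sequence, but not on $\nu$.

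### A. Branching Approximation

A *point* is a pair $(v,t)$. It has a *waiting arc* to $(v,t+1)$, and a *contact arc* to $(v',t+1)$ for each edge $\{v,v'\}$ of $G_t$. The *cone* is the set of points reachable from the *root* $(v_0,0)$.

Let $\Omega_T$ be the event that the ball of radius $3T$ around $v_0$ in $G_0\cup\dots\cup G_{T-1}$ is a tree. By Lemma 1, $\mathbb P(\Omega_T)\to1$. On $\Omega_T$, the cone up to time $T$ is a tree, and each of its contact arcs leads to a node that has not yet appeared in the cone.

For fixed $T$, this tree converges in law to a multitype Galton–Watson tree. Indeed, by the Poisson limit of the binomial law, the children of different points become independent with the following law. A point of class $\theta$ has one waiting child. With probability $a_\theta$, it has $m_\theta$ contact children with independent classes of law $w$. For each $\theta'$, it also has a Poisson number of contact children of class $\theta'$, with mean $w_{\theta'}k_{\theta'}$. The mean matrix of contact children is $\Gamma$.

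Independently, declare each waiting arc *open* with probability $1-\delta$ and *marked* with probability $\nu$. Declare each contact arc open with probability $\beta$. We use these variables for the recoveries, onsets and transmissions of asymptomatic nodes.

A point of the cone is a *carrier* if its path from the root is open and unmarked. It is a *potential onset* if that path is open and only its last arc is marked. On $\Omega_T$, up to time $T$, a carrier is asymptomatic and a potential onset is symptomatic, unless a quarantine has removed a contact on its path. In that case the point is susceptible. All other points that are not below a potential onset are susceptible.

In the limit tree, the carriers have mean matrix $M$. Since $\Gamma h=\lambda h$, the expected numbers of paths from a given point with $L$ arcs, $j$ of them contact arcs, satisfy
$$\mathbb E[\text{all such paths}]\le Ce^{LU(j/L)},\qquad \mathbb E[\text{open such paths}]\le Ce^{L(U-W)(j/L)}. \tag{5}$$

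Let $p_\ell$ be the vector of probabilities that a carrier of each class has a potential onset at most $\ell$ steps below it. Then $p_0=0$ and $p_{\ell+1}=\Phi(p_\ell)$, where
$$\Phi_\theta(p)=1-(1-\bar\nu-sp_\theta)\big(1-a_\theta+a_\theta(1-\beta\langle p\rangle)^{m_\theta}\big)e^{-\beta\langle kp\rangle}.$$
The sequence $p_\ell$ is nondecreasing. The entries of the Jacobian $\Phi'(p)$ are nonnegative and nonincreasing in $p$.

Fix a window length $L$. A step from a carrier $u$ to a carrier child $u'$ is *clean* if every potential onset at most $L$ steps below $u$ lies below $u'$. Otherwise it is *dirty*. Differentiating the generating function shows that the mean matrix of clean steps is
$$K_L:=\Phi'(p_{L-1}).$$
Whether a step is clean does not depend on the subtree below $u'$. Expected counts therefore multiply along a path, which is the usual many-to-one principle.

### B. The Critical Window

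We now show that clean steps pass from supercritical to subcritical at $L\approx L^*$. We write $\operatorname{spr}$ for the spectral radius.

**Lemma 2.** We have $L^*\to\infty$ and $|\log r|=o(L^*)$. Moreover:

1. If $L=\lfloor(1-\varepsilon)L^*\rfloor$, then $p_L\to0$, $K_L-M\to0$ and $\operatorname{spr}(K_L)\ge1+cr$.
2. If $L=\lceil(1+\varepsilon)L^*\rceil$, then $K_Lf\le(1-cr)f$ for a vector $f$ with entries in $[c,C]$.

*Proof.* **Case $r\to r_0>0$.** Here $L^*\sim\log(1/\nu)/r_0$. The union bound $\Phi(p)\le\bar\nu\mathbf 1+Mp$ gives $|p_L|\le C\nu\rho^L$, which proves part 1.

For part 2, choose $\rho_1\in(1,e^{r_0})$ with $\rho_1^{1+\varepsilon/2}>e^{r_0}$. Since $\Phi(p)\ge Mp-C|p|^2\mathbf 1$, there is a $t_0>0$ such that $\Phi(th)\ge\rho_1th$ for $t\le t_0$. As $p_1\ge c\nu h$, we obtain $p_\ell\ge t_0h$ for $\ell\ge(1+\varepsilon/2)L^*$.

Let $\Phi_0$ be the limit of $\Phi$ along the sequence. The iterates of $t_0h$ under $\Phi_0$ increase to a positive fixed point $f$, and therefore $\liminf p_{L-1}\ge f$. Each coordinate of $t\mapsto\Phi_0(tf)$ is strictly concave and vanishes at $0$. Hence $\Phi_0'(f)f<f$ in every coordinate. Part 2 follows by monotonicity and continuity of the Jacobian.

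**Case $r\to0$.** Now $\beta\to\delta/\lambda$, and $\nu=o(r)$ by (4). Expanding at zero gives
$$\Phi(p)=\bar\nu\mathbf 1+Mp-\tfrac12\Xi(p)+O(\nu|p|+|p|^3),$$
where
$$\Xi(p)=2s\beta\,p\,(\Gamma p)+\beta^2\big(k(m-1)\langle p\rangle^2+2k\langle p\rangle\langle kp\rangle+\langle kp\rangle^2\big). \tag{6}$$
Using $\Gamma h=k\langle h\rangle+\langle kh\rangle=\lambda h$, we find that $\langle h\,\Xi(h)\rangle\to\gamma$, and that this limit is positive.

Put $y_\ell=\gamma\langle hp_\ell\rangle$, which is comparable to $|p_\ell|$. On the orthogonal complement of $h$, the matrix $M$ has norm at most $1-c$. Since $y_\ell$ is nondecreasing, the recursion gives
$$p_\ell=(y_\ell/\gamma)h+O(\nu+y_\ell^2). \tag{7}$$
Let $g(y)=\sigma^2\nu+ry-y^2/2$. For $0\le y\le3r/2$ we have $g(y)\ge\sigma^2\nu+ry/4$. Projecting the recursion on $h$, we obtain, uniformly while $y_\ell\le3r/2$,
$$y_{\ell+1}-y_\ell=g(y_\ell)+o(\nu+ry_\ell)=(1+o(1))\,g(y_\ell).$$

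These increments are $o(r)$, and $|g'|\le r$ on $[0,2r]$. Hence $\Psi(y):=\int_0^y dz/g(z)$ increases by $1+o(1)$ at each such step. Direct integration gives $\Psi(r)=L^*$.

The maximum of $g$ is $g(r)$, so $L^*\ge r/g(r)\ge c\min(r/\nu,1/r)$. Together with (4), this proves the first sentence of the lemma. Also $g\ge\frac34g(r)$ on $[r/2,3r/2]$, so
$$|\Psi((1\pm\varepsilon/2)r)-L^*|\le\tfrac23\varepsilon L^* .$$
Let $\ell_\pm$ be the first index with $y_\ell\ge(1\pm\varepsilon/2)r$. It follows that $\ell_->(1-\varepsilon)L^*$, that $\ell_++1<(1+\varepsilon)L^*$, and that $y_{\ell_\pm}=(1\pm\varepsilon/2+o(1))r$.

Finally, $\Phi'(p)=M-\frac12\Xi'(p)+O(\nu+|p|^2)$. First-order perturbation of the simple eigenvalue $\rho$, together with (7), gives
$$\operatorname{spr}\Phi'(p_{\ell_\pm})=1+r-y_{\ell_\pm}+o(r)=1\mp\varepsilon r/2+o(r).$$
The corresponding Perron vectors converge to $h$. Both parts follow by monotonicity of $p_\ell$ and $\Phi'$. ∎

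### C. A Local Protocol and the Upper Bound

Let $L=\lceil(1+\varepsilon)L^*\rceil$. Choose $D=O(L)$ such that $(1+\lambda)^L(1-\delta)^D\le e^{-L}$. A path with $L$ arcs, $j$ of them contact arcs, is *plausible* if $(U-W)(j/L)\ge-\varepsilon$.

A single onset does not reveal which earlier contact caused it. The protocol therefore locates past infections from *pairs* of onsets. All paths in its description use only contacts that actually occurred.

**Protocol 2.** Symptomatic nodes are always quarantined. At time $t\ge L$, the following rules apply to each point $z=(v,t-L)$.

1. The point $z$ is *confirmed* if it is an interior point of one of two paths such that both have positive length, start at the same point, share no other point, and end at onsets observed by time $t$.
2. A confirmed point $z$ *fires*, unless $v\in Q(t-L)$ or a path of fewer than $L$ arcs leads to $z$ from another point that has fired.
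3. If $z$ fires, each node $v'$ for which a plausible path leads from $z$ to $(v',t)$ is quarantined at times $t,\dots,t+D-1$.

**Lemma 3.** On $\Omega_T$, the points confirmed up to time $T$ are determined by the true chains of infection. A point is confirmed exactly when it lies strictly between an onset and the last common ancestor of that onset and another one, both observed in time. In particular, confirmed points are asymptomatic points of the cone.

*Proof.* Every point of this kind is clearly confirmed. Conversely, take two paths as in rule 1, starting at time $t_0$ and ending at onsets $y$ and $y'$. They lie in the ball of $\Omega_T$, which is a tree whose edges each carry one time label.

Labels increase along a path, so each of the two projects to a simple path in this tree. The projections share no edge, since otherwise the two paths would share a second point. Together they form the unique tree path $P$ between the nodes of $y$ and $y'$.

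At least one of the two first arcs is a contact arc, so $t_0$ is the smallest label on $P$. The points after time $t_0$ on the path to $y$ are recovered by following $P$ backwards from $y$ until the first edge labeled $t_0$. These points therefore depend only on $y$ and $y'$.

Since symptomatic nodes are quarantined and no reinfection occurs, neither onset lies below the other. The true chains from their last common ancestor thus form such a pair of paths, and they contain the same interior points. ∎

Consequently, on $\Omega_T$ the evolution up to time $T$ is a function of the cone and its arc variables. The same rule defines an evolution on the limit tree for all time.

**Proposition 1.** Let $H^\varepsilon=\max\{U(x):U(x)-W(x)\ge-\varepsilon\}$. On the limit tree, the cost of Protocol 2 is at most $\exp((H^\varepsilon+o(1))L)$.

*Proof.* We cover the controlled outbreak by a subcritical branching structure. For carriers $o$ and $u$, define two sets.

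- $\mathcal E(o)$ consists of $o$ and the carriers below $o$ whose path from $o$ has at most one dirty step.
- $\mathcal R(u)$ consists of the carriers $L$ steps below $u$ along an implausible path, and the carriers $L+D$ steps below $u$ whose last $D$ arcs are waiting arcs.

Let $\mathcal R_0$ consist of the root. Define $\mathcal E_i=\bigcup_{o\in\mathcal R_i}\mathcal E(o)$ and $\mathcal R_{i+1}=\bigcup_{u\in\mathcal E_i}\mathcal R(u)$, counted with multiplicity. Let $\mathcal E$ be the union of the $\mathcal E_i$.

*Step 1: size of $\mathcal E$.* By Lemma 2, the matrix $\Sigma=\sum_{j\ge0}K_L^j$ has norm at most $C/r$. Dirty steps have mean matrix at most $M$. Hence
$$\mathbb E|\mathcal E(o)|\le\|\Sigma+\Sigma M\Sigma\|_\infty\le Cr^{-2}.$$
By (5) and the choice of $D$, we have $\mathbb E|\mathcal R(u)|\le CLe^{-\varepsilon L}$. Membership of a point in any of these sets does not depend on the subtree below it, so the expectations multiply. Since $|\log r|=o(L)$, we obtain $\mathbb E|\mathcal R_{i+1}|\le\frac12\mathbb E|\mathcal R_i|$, and thus $\mathbb E|\mathcal E|\le Cr^{-2}$.

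*Step 2: covering.* We claim that every point that fires belongs to $\mathcal E$. We also claim that every asymptomatic point is reached from $\mathcal E$ by at most $L$ steps through carriers, followed by at most $D$ waiting arcs.

Call a point $o$ *fresh* if no firing strictly above $o$ quarantines $o$ or a point below it, or prevents such a point from firing. The root is fresh. Follow the chain of infection from the root to an asymptomatic point $z$, and suppose it has reached a fresh point $o\in\mathcal R_i$. Let $u$ be the first point that fires on the chain from $o$ to $z$, or let $u=z$ if there is none.

We show that $u\in\mathcal E(o)$. Otherwise there are two dirty steps before $u$, starting at points $u_1$ and $u_2$ with times $t_1<t_2$. For $j=1,2$, a potential onset branches off the chain at $u_j$ and has time at most $t_j+L$.

A quarantine that prevents this onset would act by time $t_j+L-1$. It would thus come from a firing strictly above $u_j$. No such firing affects it, because $o$ is fresh and no point between $o$ and $u_2$ fires. Both onsets are therefore observed by time $t_2+L$. Hence $u_2$ is confirmed and fires, contrary to the choice of $u$.

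Now suppose that $u$ fires. The next $L-1$ points of the chain cannot fire. If the chain continues for $L$ steps along an implausible path, it reaches a fresh point of $\mathcal R(u)$. If it continues along a plausible path, its node is quarantined for $D$ steps, during which it can neither fire nor transmit. If the chain lasts that long, it again reaches a fresh point of $\mathcal R(u)$. Induction proves both claims.

*Step 3: cost.* Charge to each $u\in\mathcal E$ a cost of $D$ for each plausible path from $u$, and a cost of $D+1$ for each carrier at most $L$ steps below $u$. By Step 2, these charges cover all asymptomatic node-steps and all quarantines under rule 3. By (3) and (5), each charge has conditional expectation at most
$$CDL\big(e^{H^\varepsilon L}+\rho^L\big)\le CL^2e^{(H^\varepsilon+o(1))L}.$$
Each onset adds an expected cost of $2/\delta_y$, and there are no more onsets than asymptomatic points. Step 1 completes the proof. ∎

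To return to $n$ nodes, use Protocol 2 before a fixed time $T$ and Protocol 1 from time $T$ on. This policy is local. Up to time $T$, all infected and quarantined nodes lie in the ball of radius $3T$, so Lemma 1 gives uniform integrability. Let $J_\infty$ and $I_\infty$ be the cost and the infected set on the limit tree. Theorem 1 then gives
$$\overline J\le J_\infty+C_1\mathbb E|I_\infty(T)|.$$
Since $J_\infty<\infty$, the last term tends to zero as $T\to\infty$. Letting $\nu\to0$ and then $\varepsilon\to0$ proves the upper bounds in Theorem 2.

### D. Lower Bounds for All Policies

Let $L=\lfloor(1-\varepsilon)L^*\rfloor$. Fix $\nu$ and a number $\hat J$, and suppose that along a subsequence $n\to\infty$ there are policies of cost at most $\hat J$. We bound $\hat J$ from below.

We may give the policy *side information*: all graphs $G_t$, including future ones, its own random seed, and all variables that govern symptomatic nodes. This information is independent of $v_0$ and of the open and marked variables. Given it, the policy is deterministic.

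The *weight* of a path is the probability that it is open. Fix $B>0$. We use one of two conventions.

- **With tests:** a path with $L$ arcs is *likely* if its weight exceeds $e^{-B}$.
- **Without tests:** no path is called likely. This convention is used only for policies that never test.

A carrier is *exposed* if a potential onset lies at most $L$ steps below it, or if an open likely path starts at it. It is *covert* if neither it nor any ancestor is exposed. A *target* is a carrier that lies $L$ steps below a covert point, along a path of weight at most $e^{-B}$.

Fix $T\ge L$, and work on $\Omega_{T+L}$. An *action* is one test, or the inclusion of one node in one set $Q(t)$. An action at time $t$ *touches* a point $(v,t)$ of the cone if it is applied to $v$ or to a neighbor of $v$ in $G_t$. Each action touches at most one point, and a contact arc can be removed only by touching its starting point.

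An *early touch* is a touch before time $L$. An action at a time in $[L,T]$ is a *hit* if it touches a target, there was no early touch, and no earlier test was applied to a target.

**Lemma 4.** On $\Omega_{T+L}$, the probability that the root is covert and an early touch occurs tends to zero as $n\to\infty$. The expected number of hits on $\Omega_{T+L}$ is at most $e^{-B}\hat J$.

*Proof.* If the root is covert, no symptom appears before time $L$, and all tests are negative until the first touch. Until then, the policy follows a list of actions determined by the side information alone.

It takes more than $n^{1/4}$ actions with probability at most $\hat Jn^{-1/4}$. By Lemma 1, the largest ball of radius $L$ in $G_0\cup\dots\cup G_{L-1}$ has expected size $O(\sqrt n)$. Since $v_0$ is uniform, it lies in the ball of one of the first $n^{1/4}$ listed nodes with probability $O(n^{-1/4})$. This proves the first claim.

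For the second claim, fix the side information and $v_0$, and consider one action at a time $t\in[L,T]$. Let $\mathcal C$ be the set of covert points at time $t-L$. Call an arc *inner* if it starts at or below a point of $\mathcal C$, and *outer* otherwise.

Condition on $\mathcal C$, on the outer variables, and on all observations before the action. Condition also on the event that there has been no early touch and no test of a target. We claim that this imposes exactly two constraints on the inner variables:

- (a) no point of $\mathcal C$, and no ancestor of such a point, is exposed;
- (b) for each point below $\mathcal C$ that has been tested, the path from $\mathcal C$ to it is not open.

Indeed, any other point at a time at most $t-L$ has only outer arcs below it. Given (a), the outer variables therefore determine which points at those times are covert. Together with the past quarantine sets, they also determine the state of every point not strictly below $\mathcal C$, and whether it is a target.

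Below $\mathcal C$, constraint (a) excludes symptoms up to time $t$. A tested point below $\mathcal C$ has time in $[L,t]$, and its ancestor $L$ steps earlier is covert. If its path from $\mathcal C$ is open, it is a carrier. It is then a target, because no open likely path starts at that ancestor. Thus (b) says precisely that these tests met no target, and it forces them all to be negative. This proves the claim.

Both constraints are decreasing events in the independent open and marked variables. The action touches a target only if a specified inner path of weight at most $e^{-B}$ is open, and that is an increasing event. Harris's inequality [15] states that an increasing and a decreasing event of independent Bernoulli variables are negatively correlated. The conditional probability of a hit is therefore at most $e^{-B}$. Summing over the actions proves the lemma. ∎

We need two facts about the limit tree.

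First, call a carrier *silent* if neither it nor any ancestor has a potential onset within $L$ steps below it. Given that the root is silent, the silent points form a multitype Galton–Watson tree. To see this, condition on a point being silent and on its children. Their subtrees are then independent, each conditioned to have no potential onset within $L-1$ steps. Silence of a child is a stronger condition, so the subtree of a silent child is conditioned only on that child's silence.

The mean matrix of this tree is $K_L$ conjugated by $\operatorname{diag}(1-p_L)$. Since $p_L\to0$, its offspring second moments are bounded.

Second, consider a multitype Galton–Watson process with bounded offspring second moments, Perron root $\mu>1$, and a right Perron vector with entries in $[c,C]$. Its generation sizes $Z_t$ satisfy
$$c\mu^t\le\mathbb EZ_t\le C\mu^t,\qquad \mathbb EZ_t^2\le C\mu^{2t}\Big(1+\frac1{\mu-1}\Big). \tag{8}$$
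This holds because the increments of the Perron martingale have variance at most $C\mu^{-t}$ (see [16, Ch. V]).

**Proposition 2.** For policies that may test, $\log\hat J\ge(H_--\varepsilon-o(1))L$.

*Proof.* Since $\hat J\ge1$, we may assume $H_->\varepsilon$. Use the convention with tests, and put
$$B=(H_--\varepsilon)L,\qquad \mu=\operatorname{spr}(K_L),\qquad T=\max\{L,\lceil B/\log\mu\rceil\}.$$
By Lemma 2, $T=O(L/r)$. By (2) and compactness, $U-W\le-c$ wherever $W\le H_--\varepsilon$. Hence, by (5), the expected number of open likely paths from a point is at most $e^{-cL}$.

In the limit tree, let $N^0$ and $N\le N^0$ be the numbers of silent and covert points at time $T$. By (8), $\mathbb EN^0\ge c\mu^T$ and $\mathbb E(N^0)^2\le C\mu^{2T}/r$.

Suppose that a silent point $u$ at time $T$ is not covert. Then an open, unmarked, likely path starts on the path to $u$ at some time $i\le T$. Let $j\le i+L$ be the last time at which the two paths agree. We bound the expected number of such configurations as a product.

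- The clean steps before time $i$ contribute at most $C\mu^i$.
- The likely path contributes at most $e^{-cL}$.
- The clean steps after the two paths separate contribute at most $C\mu^{T-j}$.
- The separation changes the count by a bounded factor. Offspring second moments are bounded, and each nonzero mean number of carrier children of a given class and arc type is bounded below.

Since $\mu\ge1$, summing over $i$ and $j$ gives
$$\mathbb E(N^0-N)\le CTLe^{-cL}\mu^T=o(\mu^T).$$
The Paley–Zygmund inequality now yields $\mathbb P(N\ge c\mu^T)\ge cr$.

Return to $n$ nodes, and suppose that there is no early touch and no hit. Then no target is touched during $[L,T]$. Every covert point at a time at least $L$ is a target, so no contact is removed on the path to a covert point at time $T$. Thus $|I(T)|\ge N$. By Lemma 4 and Markov's inequality, as $n\to\infty$,
$$cr\le e^{-B}\hat J+\frac{\hat J}{c\mu^T}\le Ce^{-B}\hat J .$$
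Since $|\log r|=o(L)$, the result follows. ∎

This proves part 2 of Theorem 2. When $r\to0$ it also proves part 1, because $H_+-H_-\to0$ and $J_n\ge J_n^{\rm test}$. In the remaining case we count all the hits that a policy needs.

**Proposition 3.** If $r\to r_0>0$, then for policies without tests, $\log\hat J\ge(H_+-\varepsilon-o(1))L$.

*Proof.* Let $\beta_0=\lim\beta$. At $\beta_0$, the set $\{U\ge W\}$ is a nondegenerate interval, and $U>W$ in its interior. By Stirling's formula, we can fix integers $1\le j<b$ such that
$$\binom bj\lambda^j\ge e^{b(H_+-\varepsilon)},\qquad \mu_0:=\binom bj\lambda^j\beta_0^j(1-\delta)^{b-j}>1 .$$
Put $\omega=\beta^j(1-\delta)^{b-j}$ and $q=\lfloor L/b\rfloor$, and define $B$ by $e^{-B}=\omega^{q-1}$. Use the convention without tests, so that covert means silent.

A covert point whose time is a multiple of $b$ is *regular* if its path has exactly $j$ contact arcs in each successive block of $b$ arcs. Any $L$ consecutive arcs contain at least $q-1$ whole blocks. Hence every point at a time at least $L$ on the path to a regular point is a target.

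In the limit tree, given that the root is covert, the regular points form a Galton–Watson process. Since $p_L\to0$, its mean matrix converges to the positive matrix $\binom bj\beta_0^j(1-\delta)^{b-j}\Gamma^j$. Its Perron root $\mu$ therefore tends to $\mu_0$. By (8), it survives from each class with probability at least $c$.

Let $T\ge L$ be a multiple of $b$. Let $N_T$ count the regular points at time $qb$ that have a regular descendant at time $T$. In the limit tree, $\mathbb EN_T\ge c\mu^q$ for every such $T$.

On $n$ nodes, suppose that $\Omega_{T+L}$ holds, no early touch occurs, and $I(T)$ is empty. For each of the $N_T$ points, a contact must have been removed on the path to its regular descendant, at a time in $[L,T)$. These removals require $N_T$ distinct hits.

The event $I(T)\ne\emptyset$ has probability at most $\hat J/T$, because it entails a cost of at least $T$. By Lemma 1, the number of cone points at time $qb$ has second moment at most some $V$ that does not depend on $n$ or $T$. Lemma 4 and the Cauchy–Schwarz inequality give, as $n\to\infty$,
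$$e^{-B}\hat J\ge c\mu^q-(V\hat J/T)^{1/2}.$$
Letting $T\to\infty$, we obtain $\hat J\ge c(\mu/\omega)^q$. Since $\mu/\omega\to\binom bj\lambda^j$, the result follows. ∎

Letting $\varepsilon\to0$ completes the proof of Theorem 2. ∎

### E. Consequences

We now specialize Theorem 2, under its standing assumptions. We write $J$ and $J^{\rm test}$ for either the lower or the upper limit in $n$.

**Corollary 1.** Fix $\beta$ with $r_0:=\log(1-\delta+\lambda\beta)>0$. As $\nu\to0$,
$$J=\nu^{-\kappa+o(1)},\qquad \kappa=H_+/r_0>1,\qquad J^{\rm test}\ge\nu^{-H_-/r_0+o(1)} .$$
As $\beta$ decreases to $\delta/\lambda$, both exponents are asymptotic to $H_0/r_0$ and diverge. □

This follows from $L^*\sim\log(1/\nu)/r_0$ and (3). An outbreak typically has on the order of $1/\nu$ cases when it is first noticed. Quarantine alone therefore costs polynomially more than that number.

**Corollary 2.** Suppose that (4) holds and $r\to0$. Then
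$$\log J\sim\log J^{\rm test}\sim H_0L^*=\frac{\sqrt2\,H_0}{\sigma\sqrt\nu}\cdot\frac{\tau}{\cosh\tau},\qquad\text{where } r=\sigma\sqrt{2\nu}\,\sinh\tau .$$
Over all sequences satisfying (4), the largest possible limit of $\sqrt\nu\log J$ is approximately $0.937\,H_0/\sigma$. It is attained at $\tau\tanh\tau=1$, that is, at $r\approx2.13\,\sigma\sqrt\nu$. □

This follows by substitution in (1), since $\sqrt\nu\log J\to0$ when $r$ stays away from zero.

**Remark 1.** For fixed $\beta<\delta/\lambda$, isolating the symptomatic nodes suffices. The bound of [4] then gives $\mathbb E|X(t)|\le\rho(\mathcal A_{xx})^t$ for a uniform initial case, so $J$ stays bounded as $\nu\to0$. The least cost is thus far from monotone in the infection rate. It is bounded below the threshold, reaches $\exp(\Theta(\nu^{-1/2}))$ just above it, and is polynomial in $1/\nu$ further above it. A slowly growing outbreak stays unnoticed for longer, and during that time its carriers are dispersed among exponentially many healthy contacts. □

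## IV. Numerical Illustration

We evaluate the formulas above. No simulation is involved.

**Example 1.** Take one class with $a=0.2$, $m=8$ and $\delta=0.15$, as in the first example of [4]. Then $\lambda=3.2$, and the threshold is $\beta=\delta/\lambda\approx0.047$. Corollary 1 gives the following values.

| $\beta$ | $r_0$ | $H_+$ | $\kappa$ |
|---|---|---|---|
| 0.50 | 0.896 | 1.435 | 1.6 |
| 0.25 | 0.501 | 1.435 | 2.9 |
| 0.10 | 0.157 | 1.318 | 8.4 |

Reducing $\beta$ from $0.25$ to $0.10$ nearly triples the exponent of the least cost. Near the threshold, $H_0\approx0.597$ and $\sigma\approx0.502$. By Corollary 2, the worst case in the range (4) has $\log J\approx1.1/\sqrt\nu$, with or without tests. □

## V. Discussion and Conclusion

We have shown that contact records allow the A-SIYS epidemic to be eradicated by a local protocol at a cost per case that is independent of the population size. For one initial case and rare symptoms, we determined the exponent of the least cost of quarantine throughout the range (4). Centralization does not lower this exponent, even with advance knowledge of the potential graphs. Close to the threshold, error-free tests do not lower it either.

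Several questions remain open.

- When tests are allowed and $r$ stays away from zero, our bounds $H_-$ and $H_+$ do not match.
- Theorem 2 lets $n\to\infty$ first. For a given $n$, population-wide measures may be cheaper than $e^{H_+L^*}$, and the crossover is not determined here.
- Our upper bounds use complete contact records, and the sharp one uses a common clock started at the outbreak. The lower bounds remain valid with less information, but the optimal cost under missing records is unknown.
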